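# The Price of Censoring in High-Dimensional Left-Censored Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates a left-censored linear model can carry before censoring changes the order of accuracy of inference. The design is fixed and arbitrary, the coefficients are not sparse, and the unknown error distribution needs no density, moments or symmetry. Let $h$ be the largest leverage, which is of order $p/n$ for balanced designs. For a bounded regression function, the minimax mean squared error of a contrast, relative to the variance of uncensored least squares, has worst-case order $1+n\exp\{-\Theta(1/h)\}$. The critical dimension is therefore $n/\log n$. The upper bound is attained by a single convex program, whose estimating equation inherits an exact reflection symmetry from the latent data. The same symmetry gives confidence intervals that are valid for every sample size, design and error distribution. We also prove asymptotic normality whenever $h\log n\to0$. The lower bound holds even if the error distribution is known and the censoring probability is an arbitrarily small constant.

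## 1. Introduction

Assays have detection limits, and administrative records often report earnings only within a fixed range. The regressions fitted to such data increasingly contain very many coefficients, such as genetic markers, batch effects or firm effects. The basic model is
$$
y_i=\max\{0,\,x_i\beta^*+\varepsilon_i\},\qquad i=1,\dots,n, \tag{1}
$$
where the rows $x_i\in\mathbb R^{1\times p}$ are fixed and the errors are i.i.d. with unknown law $F$. The intercept is absorbed into $F$.

Without censoring, a large $p$ causes little difficulty. Let $X_c$ be the column-centered design, assumed of full column rank, and put
$$
\mathrm{se}_X^2(w)=w^\top(X_c^\top X_c)^{-1}w,\qquad h(X)=\max_i\big[X_c(X_c^\top X_c)^{-1}X_c^\top\big]_{ii}.
$$
Least squares estimates any contrast $w^\top\beta^*$ without bias and with variance proportional to $\mathrm{se}_X^2(w)$. The largest leverage satisfies $h(X)\ge p/n$, and we call a design balanced if $h(X)\asymp p/n$.

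Bradic and Guo (2016) set out to understand the limits of semiparametric inference in (1), and concluded that censoring has no asymptotic effect on the order of the error. Their conditions, however, keep the number of active covariates below $n^{1/8}$. In that range the nonlinearity created by censoring is negligible. This leaves open whether censoring is still harmless when the number of coefficients to be estimated is comparable to what least squares can handle.

This paper answers that question. Let $\mathcal R_n(h)$ be the minimax mean squared error for $w^\top\beta^*$ divided by $\mathrm{se}_X^2(w)$, maximized over contrasts and over designs with $h(X)\le h$. For a bounded regression function, Theorem 6 shows that
$$
c\,\big(1+ne^{-C/h}\big)\ \le\ \mathcal R_n(h)\ \le\ C\,\big(1+ne^{-c/h}\big). \tag{2}
$$
Thus censoring costs only a constant factor for every design with $h\le c/\log n$. There are balanced designs with $p\asymp Cn/\log n$ for which it costs a power of $n$. There are also balanced designs with $p/n$ an arbitrarily small constant for which no consistent estimator exists.

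The upper bound uses no bias correction. We pair the observations and cut the two responses at levels whose sum does not depend on the parameter. The resulting estimating equation is symmetric about $\beta^*$ as a whole function, so bias cancels to all orders at once. A dimension-free concentration inequality then keeps the solution in the region where censoring has no effect on the equation.

### 1.1. Related Work

Model (1) is due to Tobin (1958), and Powell (1984) treated it with unknown error law. Honoré (1992) and Honoré and Powell (1994) introduced artificial re-censoring of pairs, on which our construction builds. Honoré and Kyriazidou (2000) added transformations of the re-censored residuals, and Chetverikov, Sørensen and Honoré (2026) revisit the variance theory. These methods remove one additive effect per individual and keep the number of remaining coefficients fixed. Sparse versions of (1) are studied by Bradic and Guo (2016), Pan and Xie (2023) and Jacobson and Zou (2024). In sparse models, a barrier near $\sqrt n$ active coefficients arises even without censoring (Cai and Guo, 2017).

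General M-estimation theory requires roughly $p^2=o(n)$ (He and Shao, 2000), whereas linear models allow $p\asymp n$ (Cattaneo, Jansson and Newey, 2018). In nonlinear panels, bias corrections go further (Hahn and Newey, 2004; Fernández-Val and Weidner, 2016). The closest general result we know is that of Bonhomme, Jochmans and Weidner (2026). For a specified conditional likelihood, they orthogonalize to any fixed order $q$, which in a panel permits $p=o(n^{q/(q+1)})$. We specify no likelihood, allow any design, reach $n/\log n$, and prove a matching lower bound.

Leverage conditions for uncensored M-estimators go back to Huber (1973). Mammen (1989) obtains expansions when $hn^{1/3}(\log n)^{2/3}\to0$. Lei, Bickel and El Karoui (2018) analyze fixed designs through Poincaré-type inequalities, and Lemma 3 is in the same spirit. Intervals built from independent median-unbiased estimators are due to Hartigan (1969) and Kuchibhotla, Balakrishnan and Wasserman (2024). Chernozhukov, Hansen and Jansson (2009) give finite-sample joint regions in quantile models.

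Our lower bound uses moment-matching priors, as in Cai and Low (2011). It is related to identification failure in binary panels (Chamberlain, 2010; Chernozhukov, Fernández-Val, Hahn and Newey, 2013).

### 1.2. Organization of the Paper

Section 2 constructs the estimator and the intervals. Section 3 gives their guarantees. Section 4 contains the lower bound and the proof statement of (2). Theorems are proved in Appendix A and lemmas in Appendix B.

## 2. Mirrored Estimating Equations for Left-Censored Models

### 2.1. Left-Censored Linear Model

Let $n=2N$ and arrange the observations in pairs, using only the design:
$$
y_{kt}=\max\{0,y^*_{kt}\},\qquad y_{kt}^*=x_{kt}\beta^*+\varepsilon_{kt},\qquad k\le N,\ t=1,2.
$$
We need less than identically distributed errors.

**Condition (E).** *The vectors $(\varepsilon_{k1},\varepsilon_{k2})$ are independent across $k$, and each is exchangeable.*

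This also covers two-period panels with unrestricted individual effects, which are absorbed into the errors.

Let $Z$ be the matrix with rows $z_k=x_{k1}-x_{k2}$, assumed of full column rank. In Sections 2 and 3 we write
$$
h=\max_k z_k(Z^\top Z)^{-1}z_k^\top,\qquad \mathrm{se}^2(w)=w^\top(Z^\top Z)^{-1}w .
$$
Lemma 1 compares these with $h(X)$ and $\mathrm{se}_X^2(w)$. Finally, put $d_k^*=z_k\beta^*$ and $\zeta_{kt}=\varepsilon_{kt}+(x_{k1}+x_{k2})\beta^*/2$. Then $(\zeta_{k1},\zeta_{k2})$ is exchangeable, and
$$
y_{k1}^*=\zeta_{k1}+d_k^*/2,\qquad y_{k2}^*=\zeta_{k2}-d_k^*/2 .
$$

### 2.2. Challenges of Existing Methods

For a candidate value $d$ of $d_k^*$, write $d_+=\max(d,0)$ and $d_-=\max(-d,0)$. A bounded version of Honoré's score is
$$
\psi_k^H(d)=\tanh\big\{(y_{k1}-d_+)_+-(y_{k2}-d_-)_+\big\}. \tag{3}
$$
At $d=d_k^*$, the two terms equal $(\zeta_{kt}-|d_k^*|/2)_+$, so the score is symmetrically distributed.

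The sum of the two cutting levels, however, is $|d|$, which moves with the parameter. Overestimating $d_k^*$ is therefore not the mirror image of underestimating it. Fitted values have errors of order $\sqrt{p/n}$, so one expects a second-order bias of order $p/n$. This exceeds the standard error once $p\gg\sqrt n$.

### 2.3. Mirrored Estimating Equations

Fix a convex $C^2$ function $g$ with $g=0$ on $(-\infty,0]$ and $g'=1$ on $[1,\infty)$. Choose nonrandom radii $b_k>0$. For $|d|\le b_k$, define
$$
\psi_k(d)=\tanh\Big\{g\Big(y_{k1}-\frac{b_k+d}{2}\Big)-g\Big(y_{k2}-\frac{b_k-d}{2}\Big)\Big\}. \tag{4}
$$
Extend $\psi_k$ continuously to $\mathbb R$ with slope $-1$ outside $[-b_k,b_k]$. Then $\psi_k$ is nonincreasing and 1-Lipschitz. The estimator $\hat\beta$ is any measurable choice of a root of
$$
\sum_{k=1}^N z_k^\top\psi_k(z_k\beta)=0. \tag{5}
$$
Roots exist, because they are the minimizers of a coercive convex function.

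Both cutting levels in (4) are nonnegative, so $y_{kt}$ can be replaced there by $y_{kt}^*$. Consequently $\psi_k(d_k^*+t)=\phi_k(t)$ whenever $|d_k^*+t|\le b_k$, where
$$
\phi_k(t)=\tanh\Big\{g\Big(\zeta_{k1}-\frac{b_k+t}{2}\Big)-g\Big(\zeta_{k2}-\frac{b_k-t}{2}\Big)\Big\},\qquad t\in\mathbb R .
$$
The key property is
$$
\text{swapping }\varepsilon_{k1}\text{ and }\varepsilon_{k2}\text{ replaces }\phi_k(t)\text{ by }-\phi_k(-t)\quad\text{for every }t. \tag{6}
$$

We call $\hat\beta$ *certified* if $|z_k\hat\beta|<b_k$ for all $k$ and
$$
\hat J=-\sum_k\psi_k'(z_k\hat\beta)\,z_k^\top z_k
$$
is positive definite. This can be checked from the data. A certified estimator coincides with the one that the latent scores $\phi_k$ would have produced.

### 2.4. Confidence Intervals

Fix $\alpha\in(0,1)$ and let $m=\lceil\log_2(2/\alpha)\rceil$. Assign each pair independently and uniformly to one of $m$ groups. Solve (5) within each group to obtain $\hat\beta^{(1)},\dots,\hat\beta^{(m)}$. If all of these are certified, set
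$$
I(w)=\Big[\min_j w^\top\hat\beta^{(j)},\ \max_j w^\top\hat\beta^{(j)}\Big]. \tag{7}
$$
Otherwise set $I(w)=\mathbb R$.

Wald intervals can be based on the full-sample estimator and the sandwich variance
$$
\hat s^2(w)=w^\top\hat J^{-1}\hat V\hat J^{-1}w,\qquad \hat V=\sum_k\psi_k(z_k\hat\beta)^2z_k^\top z_k .
$$
Neither construction estimates a density.

## 3. Theoretical Results

For a constant $B\ge1$, call pair $k$ *informative* on the event
$$
A_k=\big\{\min(\zeta_{k1},\zeta_{k2})\ge b_k/2+2,\quad 1/B\le|\varepsilon_{k1}-\varepsilon_{k2}|\le B\big\}.
$$
This event is invariant under swapping the two errors.

**Condition (C).** *For all $k$, $|d_k^*|\le b_k-1$. Moreover, for some $\kappa\in(0,1]$,*
$$
\sum_k\mathbb P(A_k)\,z_k^\top z_k\succeq\kappa\, Z^\top Z .
$$

**Condition (C+).** *Condition (C) holds, and in addition $b_k\le B$ and $\mathbb P(A_k)\ge\kappa$ for all $k$.*

The matrix inequality plays the role of Powell's rank condition. The numerical margins can be changed by rescaling the response.

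Suppose that $\max_i|x_i\beta^*|\le M$ in (1), and take $b_k=2M+1$. Then Condition (C+) holds for every $F$ whose support is unbounded above, with constants depending only on $F$ and $M$. Section 3.4 removes the bound on the regression function for random designs.

Below, $c,C,h_0$ denote positive constants that depend only on $g$, $B$ and $\kappa$, unless stated otherwise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

The first lemma shows that pairing loses at most a constant factor.

**Lemma 1.** *If $p\le(n-1)/18$, some pairing satisfies $Z^\top Z\succeq\frac14X_c^\top X_c$. For any such pairing, $h\le16h(X)$ and $\mathrm{se}(w)\le2\,\mathrm{se}_X(w)$. A uniformly random matching of the first half of the sample to the second has this property with probability at least $1-pe^{-c/h(X)}$.*

The second lemma counts the directions in which a random subset of the pairs carries little information.

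**Lemma 2.** *Suppose $Z^\top Z=I$ and $\|z_k\|^2\le h$. Let $\xi_k\in[0,1]$ be independent, and put $S=\sum_k\xi_kz_k^\top z_k$. If $\mathbb ES\succeq aI$, then the expected number of eigenvalues of $S$ below $a/2$ is at most $pe^{-a/(8h)}$.*

The third lemma is the main tool. Its hypotheses do not involve the dimension.

**Lemma 3.** *Suppose $Z^\top Z=I$ and $\|z_k\|^2\le h$. Let $f_k^+$ be nonrandom $C^2$ functions, and put $f_k^-(t)=-f_k^+(-t)$. Assume that*
$$
0\le\gamma_k\le-(f_k^+)'\le L,\qquad |(f_k^+)''|\le L,\qquad |f_k^+-f_k^-|\le2 .
$$
*Let $\Pi\succeq0$ satisfy $\Pi+\sum_k\gamma_kz_k^\top z_k\succeq\lambda I$, and suppose $h\le\lambda^2/(2L)$. For $\sigma$ uniform on $\{\pm1\}^N$, let $u(\sigma)$ be the unique solution of*
$$
\sum_kz_k^\top f_k^{\sigma_k}(z_ku)=\Pi u. \tag{8}
$$
*Then $u(-\sigma)=-u(\sigma)$, and the following hold for every unit vector $v$.*

*(i) For all $t>0$, $\ \mathbb P(|v^\top u|\ge t)\le2\exp(-\lambda^2t^2/16)$.*

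*(ii) Put $J_0=\Pi-\sum_k(f_k^+)'(0)z_k^\top z_k$ and $u_0=J_0^{-1}\sum_k\sigma_kf_k^+(0)z_k^\top$. Then*
$$
\mathbb E\{v^\top(u-u_0)\}^2\le C_{\lambda,L}\,h\log(2N).
$$

### 3.1. Size of the Estimation Error

**Theorem 1.** *Let Conditions (E) and (C) hold, and let $h\le h_0$. On an enlarged probability space there is a random vector $\tilde\beta$, symmetric about $\beta^*$, such that for all $w\neq0$ and $t>0$,*
$$
\mathbb P\big(|w^\top(\tilde\beta-\beta^*)|\ge t\,\mathrm{se}(w)\big)\le2e^{-ct^2}. \tag{9}
$$

*(i) With probability at least $1-3Ne^{-c/h}$, the root $\hat\beta$ is unique, certified and equal to $\tilde\beta$.*

*(ii) Under Condition (C+), $\mathbb E\|Z(\hat\beta-\tilde\beta)\|^2\le CNe^{-c/h}$. Hence, for every $w$,*
$$
\mathbb E\{w^\top(\hat\beta-\beta^*)\}^2\le C\,\mathrm{se}^2(w)\,\big(1+Ne^{-c/h}\big).
$$

Part (ii) remains informative when $p$ is a small constant multiple of $n$. In that regime the bias is exponentially small in $1/h$.

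### 3.2. Bahadur Representation and Asymptotic Normality

**Theorem 2.** *Let Conditions (E) and (C) hold, let $h\le h_0$, and put $J^*=-\sum_k\psi_k'(d_k^*)z_k^\top z_k$. With probability at least $1-3Ne^{-c/h}$,*
$$
w^\top(\hat\beta-\beta^*)=w^\top (J^*)^{-1}\sum_kz_k^\top\psi_k(d_k^*)+\mathrm{se}(w)\,\Delta_w,
$$
*where $\mathbb E\Delta_w^2\le Ch\log(2N)$. Along any sequence of models and nonzero contrasts with fixed $B,\kappa$ and $h\log(2N)\to0$,*
$$
w^\top(\hat\beta-\beta^*)/\hat s(w)\ \xrightarrow{d}\ \mathcal N(0,1).
$$

For balanced designs the remainder has order $(p\log n/n)^{1/2}$, so $p=o(n/\log n)$ suffices. For comparison, the remainder of Bradic and Guo (2016) at sparsity $s$ is $s^4n^{-1/2}+s^{3/4}n^{-1/4}$, up to logarithms.

### 3.3. Confidence Regions

**Theorem 3.** *(i) Under Condition (E) alone, for every design, every $\beta^*$ and every choice of radii,*
$$
\mathbb P\big(w^\top\beta^*\in I(w)\big)\ge1-\alpha .
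$$
*(ii) If Condition (C) also holds and $h\le h_0$, then for all $t>0$,*
$$
\mathbb P\big(|I(w)|>t\,\mathrm{se}(w)\big)\le Ce^{-ct^2}+CNe^{-c/h}.
$$
*Here $c,C,h_0$ may also depend on $\alpha$.*

A poor choice of radii can therefore lengthen the interval, but it cannot reduce the coverage below $1-\alpha$.

**Remark 1.** Suppose worker $k$ is observed at two firms, and the latent response is a sum of a worker effect, a firm effect and noise. With one firm effect normalized to zero, $Z^\top Z$ is the reduced Laplacian of the mobility graph. The leverage $h$ is then the largest effective resistance of an edge. Theorems 1–3 thus give inference on firm effects from censored responses, with unknown and worker-specific error laws.

### 3.4. Random Designs and Data-Driven Radii

Suppose that $2N$ i.i.d. pairs are available. Dropping the pair index, put
$$
A^\circ=\big\{\min(\zeta_1,\zeta_2)\ge|d^*|/2+4,\quad 1/B\le|\varepsilon_1-\varepsilon_2|\le B\big\}.
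$$

**Condition (X).** *The matrix $\Sigma=\mathbb Ez^\top z$ is invertible, $\|zv\|_{\psi_2}^2\le Kv^\top\Sigma v$ for all $v$, and $\mathbb E[1_{A^\circ}z^\top z]\succeq\kappa\Sigma$.*

From the first $N$ pairs, compute a root $\bar\beta$ of $\sum_kz_k^\top\psi_k^H(z_k\beta)=0$. Set $\bar\beta=0$ if there is none. Apply Section 2 to the other $N$ pairs with $b_k=|z_k\bar\beta|+2$.

**Theorem 4.** *Assume that the errors are exchangeable given the covariates. Then $I(w)$ has coverage at least $1-\alpha$. If Condition (X) holds, there is $c=c(g,B,\kappa,K,\alpha)>0$ such that, for $p\le cN/\log N$,*
$$
|I(w)|=O_P\Big(\sqrt{w^\top\Sigma^{-1}w/N}\Big).
$$
*If moreover $p=o(N/\log N)$, then $w^\top(\hat\beta-\beta^*)/\hat s(w)\xrightarrow{d}\mathcal N(0,1)$.*

Here the regression function may be unbounded, and a positive fraction of the population may be censored with certainty.

## 4. The Price of Censoring

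### 4.1. Lower Bound

For $\tau\in(0,1]$, let $F_\tau$ be any law with
$$
1-F_\tau(t)=e^{-t-\tau}\qquad\text{for }t\ge-\tau/2 .
$$
It can be chosen to have a smooth positive density on $\mathbb R$.

**Theorem 5.** *Let $T\ge1$ be an integer, let $n=2N$ with $N\ge T(T+1)$, and put $\theta_T=(\tau/448)^{2T+1}$. There is a design with*
$$
p=\lfloor N/(T+1)\rfloor+1,\qquad h(X)\le24/T,\qquad \mathrm{se}_X^2(e_1)\le20T/n,
$$
*for which the following holds. Let $F=F_\tau$ be known, and let $\mathcal B=\{\beta:0\le x_i\beta\le\tau/2\text{ for all }i\}$. On $\mathcal B$, each observation is censored with probability at most $\tau$.*

*(i) Every estimator $\hat\theta$ satisfies $\sup_{\beta\in\mathcal B}\mathbb E_\beta(\hat\theta-\beta_1)^2\ge\theta_T^2/4$.*

*(ii) Every interval $I$ that covers $\beta_1$ with probability at least $1-\alpha$ throughout $\mathcal B$ satisfies $\sup_{\beta\in\mathcal B}\mathbb P_\beta(|I|\ge\theta_T)\ge1-2\alpha$.*

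This design is balanced. If $T$ is a sufficiently small multiple of $\log n$, then $\theta_T\ge n^{-1/4}$, while the uncensored standard error is $O(\sqrt{\log n/n})$. If $T$ is fixed, no estimator is uniformly consistent.

### 4.2. The Minimax Price

Fix $M>0$, $B\ge2$ and $0<\kappa\le e^{-4M-9}$. Let $\mathcal F$ be the class of laws for which two independent draws satisfy
$$
\mathbb P\big(\min(\varepsilon,\varepsilon')\ge2M+3,\ \ 1/B\le|\varepsilon-\varepsilon'|\le B\big)\ge\kappa .
$$
Every law whose support is unbounded above belongs to such a class. Define
$$
\mathcal R_n(h)=\sup_{X:\,h(X)\le h}\ \sup_{w\ne0}\ \inf_{\hat\theta}\ \sup_{F\in\mathcal F,\ \|X\beta\|_\infty\le M}\ \frac{\mathbb E(\hat\theta-w^\top\beta)^2}{\mathrm{se}_X^2(w)} .
$$

**Theorem 6.** *There are $c,C,h_0>0$, depending only on $M,B,\kappa$, such that (2) holds for all even $n$ and all $h\in[1/n,h_0]$.*

**Remark 2.** The two constants in the exponents of (2) are not matched, and we do not claim semiparametric efficiency. The lower bound is a worst-case statement, so particular designs or error laws may allow a larger dimension.

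Our results concern $p<n$. When $p\gg n$, columns can first be screened on an independent subsample, as in Wasserman and Roeder (2009). Theorem 3(i) then gives coverage at least $1-\alpha$ minus the probability of missing an active column. We claim nothing further for that case.

## Appendix A. Proofs of Main Theorems

The estimator is equivariant under invertible linear changes of $\beta$. In the proofs of Theorems 1–3 we may therefore assume $Z^\top Z=I$. Then $\mathrm{se}(w)=\|w\|$ and $\|z_k\|^2\le h$.

### Proof of Theorem 1

**Step 1: construction of $\tilde\beta$.** Using $1_{A_k}$ and auxiliary randomness, construct mutually independent Bernoulli variables $\xi_k,\xi_k'$, each with mean $\mathbb P(A_k)/2$, that vanish outside $A_k$. This is possible because $1-(1-a/2)^2\le a$.

Put $S=\sum_k\xi_kz_k^\top z_k$. Let $\Pi$ be its spectral projection for the eigenvalues below $\kappa/4$. By Lemma 2,
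$$
\mathbb E\,\mathrm{rank}\,\Pi\le Ne^{-\kappa/(16h)}. \tag{10}
$$

Let $\omega(t)=g(t-1)-g(-t-1)$. This function is odd and nondecreasing. It vanishes on $[-1,1]$ and has slope 1 for $|t|\ge2$. Put $f_k^+=\phi_k-\omega$.

On $A_k$, both arguments of $g$ in $\phi_k(t)$ are at least 1 when $|t|\le2$. Hence, on $A_k$ and for $|t|\le2$,
$$
\phi_k(t)=\tanh(\varepsilon_{k1}-\varepsilon_{k2}-t),\qquad -\phi_k'(t)\ge\gamma:=\cosh^{-2}(B+2). \tag{11}
$$
It follows that $\gamma\xi_k\le-(f_k^+)'\le2$ on all of $\mathbb R$. Also $|f_k^+-f_k^-|\le2$, since $\omega$ is odd, and $|(f_k^+)''|$ is bounded in terms of $g$. Finally, $\Pi+\gamma S\succeq\lambda I$ with $\lambda=\gamma\kappa/4$.

Now draw independent uniform signs $\sigma_k$, and swap the errors of pair $k$ when $\sigma_k=-1$. By Condition (E), this preserves the law of the data, so we regard the swapped sample as the observed one. The events $A_k$ are unchanged. By (6), the function $\phi_k-\omega$ of the observed sample is $f_k:=f_k^{\sigma_k}$.

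Let $\mathcal G$ be the sigma-field generated by the unswapped errors and the auxiliary randomness. Apply Lemma 3 conditionally on $\mathcal G$, and set $\tilde u=u(\sigma)$ and $\tilde\beta=\beta^*+\tilde u$. This gives the symmetry and (9).

**Step 2: part (i).** Put $\tilde t_k=z_k\tilde u$ and $\mathcal E=\{\Pi=0,\ \max_k|\tilde t_k|<1\}$. By (9) and (10), $\mathbb P(\mathcal E^c)\le3Ne^{-c/h}$.

On $\mathcal E$ we have $|z_k\tilde\beta|<b_k$ and $\psi_k(z_k\tilde\beta)=f_k(\tilde t_k)$, so $\tilde\beta$ solves (5). The Hessian of the convex objective at this point is at least $\lambda I$. The root is therefore unique and certified.

**Step 3: a basic inequality for part (ii).** Let $\delta=\hat\beta-\tilde\beta$ and $\hat t_k=z_k(\hat\beta-\beta^*)$. Let $\bar t_k$ be the point of $[-1,1]$ nearest to $\tilde t_k$. Define
$$
r_k=\tilde t_k-\bar t_k,\qquad a_k=\hat t_k-\bar t_k,\qquad \eta=\|r\|+\|\Pi\tilde u\|,\qquad W=\eta(\|\delta\|+\eta),
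$$
so that $Z\delta=a-r$. Also put
$$
q_k=\psi_k(d_k^*+\bar t_k)-\psi_k(d_k^*+\hat t_k),\qquad s_k=f_k(\tilde t_k)-f_k(\bar t_k).
$$
Then $|q_k|\le|a_k|$ and $|s_k|\le2|r_k|$.

Since $f_k(\bar t_k)=\psi_k(d_k^*+\bar t_k)$, subtracting (5) from (8) gives $Z^\top(q+s)=\Pi\tilde u$. Taking the inner product with $\delta$ yields
$$
a^\top q=\delta^\top\Pi\tilde u+r^\top q-(Z\delta)^\top s\le3W .
$$

By monotonicity, $a_kq_k\ge0$ for every $k$. Two stronger bounds are available.

- On $A_k$, the function $\psi_k(d_k^*+\cdot)$ has slope at most $-\gamma$ on $[-2,2]$, by (11) and the definition of its extension. Hence $a_kq_k\ge\gamma\min(a_k^2,|a_k|)$.
- For every $k$, the slope is $-1$ outside an interval of length at most $2B$. Hence $a_kq_k\ge a_k^2/2$ when $|a_k|\ge4B$.

Together they give
$$
\sum_ka_k^2\big(1_{A_k}+1\{|a_k|\ge4B\}\big)\le CW. \tag{12}
$$
Because $\xi_k\le1_{A_k}$ and $\|r\|^2\le W$, we obtain $\delta^\top S\delta\le CW$. Therefore $\|(I-\Pi)\delta\|^2\le CW$, and
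$$
\|a-Z\Pi\delta\|^2\le CW. \tag{13}
$$

**Step 4: the range of $\Pi$.** Let $\Phi(t)=\min(t^2,16B^2)$, which satisfies $\Phi(t+t')\le2\Phi(t)+2t'^2$. Define
$$
U=\sup_{v\in\mathrm{range}\,\Pi}\Big|\sum_k(\xi_k'-\mathbb E\xi_k')\,\Phi(z_kv)\Big| .
$$
Under Condition (C+), $\mathbb E\xi_k'\ge\kappa/2$. Using (12), (13) and $\xi_k'\le1_{A_k}$, we get
$$
\begin{aligned}
\|a\|^2&\le\sum_k\Phi(a_k)+CW\le2\sum_k\Phi(z_k\Pi\delta)+CW\\
&\le\frac4\kappa\Big\{\sum_k\xi_k'\,\Phi(z_k\Pi\delta)+U\Big\}+CW\le C(W+U).
\end{aligned}
$$
Since $\|\delta\|\le\|a\|+\eta$, solving the resulting quadratic inequality gives $\|\delta\|^2\le C(\eta^2+U)$.

It remains to take expectations. Integrating (9) gives $\mathbb Er_k^2\le Ce^{-c/h}$. The projection $\Pi$ is $\mathcal G$-measurable, so Lemma 3(i) gives $\mathbb E\|\Pi\tilde u\|^2\le C\,\mathbb E\,\mathrm{rank}\,\Pi$.

To bound $U$, write $\Phi(t)=\int_0^{16B^2}1\{|t|>\sqrt s\}\,ds$. The sets $\{k:|z_kv|>1\}$, for $v\in\mathrm{range}\,\Pi$, form a class of VC dimension at most $C\,\mathrm{rank}\,\Pi$. The variables $\xi_k'$ are independent of $\Pi$. Symmetrization and the entropy bound for VC classes (Vershynin, 2018, Section 8.3) therefore give
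$$
\mathbb E[U\mid\Pi]\le C\sqrt{N\,\mathrm{rank}\,\Pi}.
$$
By (10) and Jensen's inequality, $\mathbb E\|\delta\|^2\le CNe^{-c/h}$. The risk bound follows from (9) and $|w^\top\delta|\le\|w\|\|\delta\|$. ∎

### Proof of Theorem 2

Take $\|w\|=1$ and keep the preceding notation. On $\mathcal E$ we have $\hat\beta-\beta^*=\tilde u$, $J_0=J^*$ and $\sigma_kf_k^+(0)=\psi_k(d_k^*)$. Lemma 3(ii) gives the representation with $\Delta_w=w^\top(\tilde u-u_0)$.

Put $V_0=\sum_kf_k^+(0)^2z_k^\top z_k$. On the $\mathcal G$-measurable event $\{\Pi=0\}$, (11) gives
$$
\lambda I\preceq J_0\preceq I,\qquad \tfrac\kappa4\tanh^2(1/B)\,I\preceq V_0\preceq I .
$$
On this event, conditionally on $\mathcal G$, the variable $w^\top u_0$ is a Rademacher sum. Its coefficients are at most $\sqrt h/\lambda$ in absolute value, and its variance is $s_0^2=w^\top J_0^{-1}V_0J_0^{-1}w\ge c$. By the Berry–Esseen theorem, the conditional law of $w^\top u_0/s_0$ is within $C\sqrt h$ of $\mathcal N(0,1)$ in Kolmogorov distance.

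On $\mathcal E$, we also have
$$
\|\hat J-J_0\|+\|\hat V-V_0\|\le C\max_k|\tilde t_k|=O_P\big(\sqrt{h\log(2N)}\big).
$$
If $h\log(2N)\to0$, then $\mathbb P(\mathcal E)\to1$, while $\hat s(w)/s_0\to1$ and $\Delta_w\to0$ in probability. Slutsky's lemma completes the proof. ∎

### Proof of Theorem 3

(i) Condition on the groups. For group $j$, consider the latent convex objective
$$
L_j(u)=-\sum_{k\in\text{group }j}\int_0^{z_ku}\phi_k(t)\,dt .
$$
Let $u_j$ be its minimizer if it has exactly one, and let $u_j=0$ otherwise. By (6), swapping all errors in the group changes $L_j(u)$ into $L_j(-u)$. Hence $u_1,\dots,u_m$ are independent and symmetric about zero.

If $\hat\beta^{(j)}$ is certified, then $\hat\beta^{(j)}-\beta^*$ is a stationary point of $L_j$ with positive definite Hessian. It therefore equals $u_j$. Thus $I(w)$ can miss $w^\top\beta^*$ only if the numbers $w^\top u_j$ are all strictly positive or all strictly negative. This has probability at most $2^{1-m}\le\alpha$.

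(ii) Apply Lemma 2 with $\xi_k=\mathbb P(A_k)1\{k\in\text{group }j\}$. With probability at least $1-mpe^{-\kappa/(8mh)}$, every group satisfies
$$
\sum_{k\in\text{group }j}\mathbb P(A_k)z_k^\top z_k\succeq\frac{\kappa}{2m}I .
$$
Such a group satisfies Condition (C) with constant $\kappa/(2m)$. Its leverage and squared standard error exceed those of the full sample by a factor of at most $2m/\kappa$. Now apply (9) and Theorem 1(i) to each group. ∎

### Proof of Theorem 4

Conditionally on the first half of the sample and on all covariates, the radii are nonrandom. Coverage follows from Theorem 3(i).

For the remaining claims, assume $\Sigma=I$ and put $\rho_k(t)=-\int_0^t\psi_k^H(d_k^*+s)\,ds$. This function is convex and 1-Lipschitz, and $\rho_k'(0)$ has mean zero given the covariates. On $A^\circ$ we have $\psi^H(d^*+t)=\tanh(\varepsilon_1-\varepsilon_2-t)$ for $|t|\le1$. Hence, for $\|u\|$ below a constant,
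$$
\mathbb E\rho(zu)\ge\frac\gamma2\,\mathbb E\big[1_{A^\circ}(zu)^21\{|zu|\le1\}\big]\ge\frac\gamma2\big\{\kappa\|u\|^2-\mathbb E(zu)^4\big\}\ge c\|u\|^2 .
$$

The centered process $N^{-1}\sum_k\{\rho_k(z_ku)-\mathbb E\rho(zu)\}$ has sub-Gaussian increments of size $C\|u-u'\|/\sqrt N$. Put $r_N^2=(p+\log N)/N$. By Dudley's tail bound (Vershynin, 2018, Section 8.1), for fixed $r$ its absolute supremum over $\|u\|\le r$ is at most $Crr_N$, with probability $1-O(1/N)$.

Take $r$ to be a large multiple of $r_N$. The empirical objective is then positive on the sphere of radius $r$ and zero at the origin. By convexity, a root exists and $\|\bar\beta-\beta^*\|\le Cr_N$.

The second half is independent of $\bar\beta$. With probability $1-O(1/N)$, its pairs therefore satisfy
$$
\max_k|z_k(\bar\beta-\beta^*)|\le Cr_N\sqrt{\log N}\le1,
$$
provided $N$ is large and $p\le cN/\log N$ with $c$ small. On this event $|d_k^*|+1\le b_k\le|d_k^*|+3$, so $A_k\supseteq A_k^\circ$.

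The norm and covariance bounds for sub-Gaussian vectors (Vershynin, 2018, Chapter 4) give, with probability $1-O(1/N)$,
$$
\max_k\|z_k\|^2\le CNr_N^2,\qquad \tfrac N2I\preceq Z^\top Z\preceq2NI,\qquad \sum_k\mathbb P(A_k^\circ\mid x_{k1},x_{k2})z_k^\top z_k\succeq\tfrac{\kappa N}2I .
$$
Conditionally, Condition (C) thus holds with constant $\kappa/4$. Moreover $h\le Cr_N^2$ and $\mathrm{se}^2(w)\le2\|w\|^2/N$. Theorems 2 and 3(ii) give the conclusions. ∎

### Proof of Theorem 5

**Step 1: the design.** Let $G=\lfloor N/(T+1)\rfloor\ge T$, and write $\beta=(\theta,a_1,\dots,a_G)$. Block $j$ has $T$ observations with $x_i\beta=a_j$ and one observation with $x_i\beta=\theta+a_j/2$. All remaining rows are zero.

For $\mu=X\beta$, the coefficient $\theta$ is the average over blocks of the last entry minus half the mean of the first $T$ entries. By Cauchy–Schwarz,
$$
\theta^2\le\frac5{4G}\|\mu\|^2,\qquad a_j^2\le\frac{\|\mu\|^2}T,\qquad\text{and hence}\qquad\|\mu\|_\infty^2\le\frac3T\|\mu\|^2 .
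$$
At least half the entries of $\mu$ vanish, so $\|\mu\|^2\le2\|X_c\beta\|^2$. Also $\|X_c\beta\|_\infty\le2\|\mu\|_\infty$. It follows that $h(X)\le24/T$ and $\mathrm{se}_X^2(e_1)\le5/(2G)\le20T/n$.

**Step 2: reduction to binary data.** If $\mu_i\le\tau/2$, then $\mathbb P(y_i>t)=e^{\mu_i-\tau}e^{-t}$ for $t\ge0$. Given $y_i>0$, the response is standard exponential whatever $\mu_i$ is. The indicators
$$
1\{y_i>0\}\sim\mathrm{Bernoulli}(e^{\mu_i-\tau})
$$
are therefore sufficient. On $\mathcal B$, the censoring probability is at most $1-e^{-\tau}\le\tau$.

Draw $v_j=e^{a_j/2}$ independently from a prior $\nu$. Within a block, consider the product of $l$ of the first $T$ indicators and $i\in\{0,1\}$ copies of the last one. Its expectation is
$$
e^{-\tau(l+i)}\,e^{i\theta}\int v^{2l+i}\,d\nu(v). \tag{14}
$$
These moments determine the law of the block.

**Step 3: two priors.** Put $b=\tau/8$ and $D=2T+1$. Let $\nu_0$ be uniform on $[1,1+b]$, with orthonormal Legendre polynomials $Q_0,Q_1,\dots$.

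The standard Legendre polynomial of degree $j$ is bounded by 1 on $[-1,1]$, and by $(2|x|)^j$ outside. Therefore, for $v\in[1,1+b]$,
$$
|Q_j(v)|\le\sqrt{2j+1},\qquad |Q_j(-v)|\le\sqrt{2j+1}\,(14/b)^j .
$$
Define
$$
\Lambda(Q)=(e^{-\theta_T}-1)\int\frac{Q(v)-Q(-v)}2\,d\nu_0(v),\qquad \varphi=\sum_{j=0}^D\Lambda(Q_j)Q_j .
$$
Then $\int Q\varphi\,d\nu_0=\Lambda(Q)$ for every polynomial $Q$ of degree at most $D$. On $[1,1+b]$,
$$
|\varphi|\le\theta_T(D+1)^2(14/b)^D\le\theta_T(448/\tau)^D=1 .
$$
Hence $d\nu_1=(1+\varphi)\,d\nu_0$ is a probability measure. Up to degree $D$, its even moments equal those of $\nu_0$, and its odd moments equal $e^{-\theta_T}$ times those of $\nu_0$.

By (14), the priors $(\theta=0,\nu_0)$ and $(\theta=\theta_T,\nu_1)$ induce exactly the same law $\bar{\mathbb P}$ for the data. Both priors are supported on $\mathcal B$.

Part (i) follows from $\hat\theta^2+(\hat\theta-\theta_T)^2\ge\theta_T^2/2$. For part (ii), the interval contains each of $0$ and $\theta_T$ with $\bar{\mathbb P}$-probability at least $1-\alpha$. It therefore contains both with probability at least $1-2\alpha$. ∎

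### Proof of Theorem 6

*Upper bound.* Since $p\le nh(X)$, Lemma 1 applies when $h_0\le1/36$. Take $b_k=2M+1$. For $F\in\mathcal F$ and $\|X\beta\|_\infty\le M$, Condition (C+) holds with constants $\max(B,2M+1)$ and $\kappa$. Theorem 1(ii) gives the claim.

*Lower bound.* Let $\tau=\min(1,M)$. Under $F_\tau$, the probability defining $\mathcal F$ is at least $e^{-4M-8}(e^{-1/2}-e^{-2})\ge\kappa$. Thus $F_\tau\in\mathcal F$.

First take $p=1$ and $x_i=\pm1$ in equal numbers, so that $h(X)=\mathrm{se}_X^2(1)=1/n$. By Step 2 of the preceding proof, the laws for $\beta=0$ and $\beta=\tau/(2\sqrt n)$ have Kullback–Leibler divergence bounded in terms of $\tau$. The two-point bound gives $\mathcal R_n(h)\ge c$.

Next let $T=\lceil24/h\rceil$. If $N\ge T(T+1)$, Theorem 5 gives
$$
\mathcal R_n(h)\ge\frac{n\theta_T^2}{80T}\ge ne^{-C/h}.
$$
Otherwise $n\le2T(T+1)$. Then $ne^{-C/h}\le1$ for large $C$, and the first bound suffices. ∎

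## Appendix B. Proofs of Lemmas

### Proof of Lemma 1

For a real-rooted polynomial $q$ of degree $d$ and for $s>0$, let $\mathcal K_q(s)$ be the largest solution of $q'(x)/\{d\,q(x)\}=s$. It exceeds every root of $q$. We use three results of Marcus, Spielman and Srivastava (2018, 2022). In them, $H,H'$ are symmetric $n\times n$ matrices, $P$ is a uniform permutation matrix, and $\boxplus$ denotes finite free additive convolution.

1. The expected characteristic polynomial of $H+PH'P^\top$ is real-rooted. For some $P$, the largest eigenvalue of $H+PH'P^\top$ is at most its largest root.
2. Suppose $H\mathbf 1=H'\mathbf 1=0$, and let the characteristic polynomials be $xq(x)$ and $x\tilde q(x)$. Then the expected characteristic polynomial is $x\,(q\boxplus\tilde q)(x)$.
3. For $s>0$, $\ \mathcal K_{q\boxplus\tilde q}(s)\le\mathcal K_q(s)+\mathcal K_{\tilde q}(s)-1/s$.

Let $H$ be the projection onto the column space of $X_c$. Let $H'$ be the projection onto the vectors that are orthogonal to $\mathbf 1$ and constant within the pairs of a reference pairing.

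All roots of $q$ and $\tilde q$ are 0 or 1. The fractions of ones are at most $1/18$ and $1/2$, respectively. Direct substitution gives $\mathcal K_q(4/3)\le9/8$ and $\mathcal K_{\tilde q}(4/3)\le3/2$. Hence, for some $P$,
$$
H+PH'P^\top\preceq\Big(\frac98+\frac32-\frac34\Big)I=\frac{15}8I .
$$
Use the pairing determined by $P$. At a unit vector $X_c\beta$, the quadratic form on the left equals $2-\frac12\|Z\beta\|^2$. Thus $\|Z\beta\|^2\ge1/4$. The bounds on $h$ and $\mathrm{se}(w)$ follow, because each $z_k$ is a difference of two rows of $X_c$.

For the random matching, normalize so that $X=X_c$ and $X^\top X=I$. Put $Y_{ij}=(x_i-x_{N+j})^\top(x_i-x_{N+j})$. Then $Z^\top Z=\sum_iY_{i\pi(i)}$ for a uniform permutation $\pi$. Its mean is $I+2N\bar x^\top\bar x$, where $\bar x$ is the average of the first $N$ rows, and this mean lies between $I$ and $2I$.

The centered array has norms at most $4h(X)$. Its variance parameter, $N^{-1}\|\sum_{ij}(Y_{ij}-\bar Y)^2\|$, is at most $8h(X)$. The combinatorial matrix Bernstein inequality (Mackey et al., 2014, Corollary 10.3) bounds the probability of a downward deviation by $3/4$ by $pe^{-c/h(X)}$. ∎

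### Proof of Lemma 2

For independent random matrices $0\preceq Y_k\preceq I$, Tropp (2012, Lemmas 3.4 and 5.8) gives
$$
\mathbb E\,\mathrm{tr}\exp\Big(-\sum_kY_k\Big)\le\mathrm{tr}\exp\Big\{-(1-e^{-1})\sum_k\mathbb EY_k\Big\}.
$$
Take $Y_k=\xi_kz_k^\top z_k/h$. The number of eigenvalues of $S$ below $a/2$ is at most $e^{a/(2h)}\,\mathrm{tr}\,e^{-S/h}$. The claim follows from $\frac12-e^{-1}>\frac18$. ∎

### Proof of Lemma 3

Equation (8) is the first-order condition of a $\lambda$-strongly convex function, so it has a unique solution. The relation $f_k^-(t)=-f_k^+(-t)$ then gives $u(-\sigma)=-u(\sigma)$. In particular, $\mathbb Eu=0$.

**Step 1: the effect of one sign change.** Fix $\sigma$, and write $f_j=f_j^{\sigma_j}$ and $t_j=z_ju(\sigma)$. Let $\sigma^k$ be $\sigma$ with its $k$th sign changed, and put $\delta_k=u(\sigma^k)-u(\sigma)$. Subtracting the two versions of (8) gives
$$
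\Pi\delta_k+\sum_jz_j^\top\{f_j(t_j)-f_j(t_j+z_j\delta_k)\}=a_kz_k^\top, \tag{15}
$$
where $a_k=(f_k^{-\sigma_k}-f_k^{\sigma_k})(t_k+z_k\delta_k)$ satisfies $|a_k|\le2$. Taking the inner product with $\delta_k$ yields $\|\delta_k\|\le2\sqrt h/\lambda$.

**Step 2: all sign changes together.** Let $D$ be the $N\times p$ matrix with rows $\delta_k^\top$, and put
$$
J=\Pi-\sum_jf_j'(t_j)z_j^\top z_j\succeq\lambda I .
$$
Taylor expansion of (15) gives
$$
D=\{\mathrm{diag}(a)+R\}\,ZJ^{-1},\qquad |R_{kj}|\le\tfrac L2(z_j\delta_k)^2. \tag{16}
$$
The absolute row sums and column sums of $R$ satisfy
$$
\sum_j|R_{kj}|\le\frac L2\|\delta_k\|^2\le\frac{2Lh}{\lambda^2},\qquad \sum_k|R_{kj}|\le\frac L2\|Dz_j^\top\|^2\le\frac{Lh}2\|D\|^2 .
$$
By the Schur test, $\|R\|\le Lh\|D\|/\lambda$. Substituting this into (16) gives
$$
\|D\|\le\frac2\lambda+\frac{Lh}{\lambda^2}\|D\| .
$$
Since $h\le\lambda^2/(2L)$, we conclude that $\|D\|\le4/\lambda$ for every $\sigma$.

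**Step 3: concentration.** Suppose that a function $Y$ on $\{\pm1\}^N$ satisfies $\sum_k\{Y(\sigma^k)-Y(\sigma)\}^2\le V$ everywhere. Then $\mathbb P(|Y-\mathbb EY|\ge t)\le2e^{-t^2/V}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.3). For $Y=v^\top u$, the sum equals $\|Dv\|^2\le16/\lambda^2$. This proves (i).

**Step 4: linearization.** The matrix of increments of $u_0$ is $D_0=\mathrm{diag}(a^0)ZJ_0^{-1}$, where $a_k^0=(f_k^{-\sigma_k}-f_k^{\sigma_k})(0)$. Note that $(f_k^-)'(0)=(f_k^+)'(0)$. With $t_{\max}=\max_j|t_j|$, we have
$$
|a_k-a_k^0|\le2L(t_{\max}+2h/\lambda),\qquad\|J-J_0\|\le Lt_{\max},\qquad\|R\|\le4Lh/\lambda^2 .
$$
Therefore $\|D-D_0\|\le C_{\lambda,L}(h+t_{\max})$.

The variable $v^\top(u-u_0)$ has mean zero, so the Efron–Stein inequality gives
$$
\mathbb E\{v^\top(u-u_0)\}^2\le\tfrac14\,\mathbb E\|(D-D_0)v\|^2\le C_{\lambda,L}\,(h^2+\mathbb Et_{\max}^2).
$$
By (i) and a union bound, $\mathbb Et_{\max}^2\le C_\lambda h\log(2N)$. This proves (ii). ∎

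## References

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bradic, J. and Guo, J. (2016). Robust confidence intervals in high-dimensional left-censored regression. arXiv:1609.07165.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

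Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics* 152.

Chetverikov, D., Sørensen, J. R.-V. and Honoré, B. (2026). Asymptotic variance theory for trimmed least squares and trimmed least absolute deviations in censored panel models with fixed effects. arXiv:2605.17052.

Fernández-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large N, T. *J. Econometrics* 192.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* 73.

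Honoré, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. *Econometrica* 60.

Honoré, B. E. and Kyriazidou, E. (2000). Estimation of Tobit-type models with individual specific effects. *Econometric Rev.* 19.

Honoré, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. *J. Econometrics* 64.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.

Jacobson, T. and Zou, H. (2024). High-dimensional censored regression via the penalized Tobit likelihood. *J. Bus. Econom. Statist.* 42.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

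Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B. and Tropp, J. A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2022). Finite free convolutions of polynomials. *Probab. Theory Related Fields* 182.

Pan, Z. and Xie, J. (2023). $\ell_1$-penalized pairwise difference estimation for a high-dimensional censored regression model. *J. Bus. Econom. Statist.* 41.

Powell, J. L. (1984). Least absolute deviations estimation for the censored regression model. *J. Econometrics* 25.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. *Econometrica* 26.

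Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37.
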